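# A SHORT PROOF OF CONVERGENCE FOR THE SHAPE ALGORITHM

Claude

*Autonomous unpublished manuscript*

The SHAPE algorithm of Cheung and Powell solves a two-stage stochastic program by repeatedly tilting an approximation of the expected recourse function. We give a short proof of their theorem that the iterates converge almost surely to an optimal solution. The assumptions are theirs: a compact convex feasible set, a continuous convex objective, bounded sample subgradients, a strongly convex approximation with bounded gradient, and possibly random stepsizes obeying the usual summability conditions. The proof uses a completed square, the supermartingale convergence theorem, and compactness. It needs no bound on the movement of the iterates or on the accumulated tilt, and it covers problems with many optimal solutions.

---

A planner who must commit resources before demand is known often has a rough but tractable model of the resulting costs. Cheung and Powell (2000) showed how sampling can correct such a model. Their algorithm, SHAPE, changes only the linear part of the model, so every subproblem keeps the structure of the first. Their main theorem says that, for convex problems on compact sets and with suitable models and stepsizes, these corrections lead to an optimal solution with probability one.

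Almost sure convergence has since been studied for several related methods. These include stochastic mirror descent (Nedić and Lee 2014), dual averaging (Z. Zhou et al. 2020, Orabona and Pál 2021), and a hybrid method with piecewise linear approximations (S. Zhou et al. 2020). The usual argument shows that some measure of distance to a fixed solution converges, and then that it vanishes along a subsequence. When the solution is not unique, one must also pass from a fixed solution to one that depends on the sample path. Combettes and Pesquet (2015, Proposition 2.3) do this for norm distances, by approximation from a countable dense set of solutions.

In this paper, we prove the theorem of Cheung and Powell under its original assumptions. We keep their measure of distance and their use of a supermartingale. The estimates in their two lemmas turn out to be unnecessary, and so does the approximation from a dense set. The only result we quote is Doob's convergence theorem.

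Section 1 describes the problem and the observations that shorten the proof. Section 2 recalls the algorithm and relates it to other methods. Section 3 contains the complete proof, and §4 compares it with earlier arguments.

## 1. THE BASIC IDEA

We wish to solve

$$\min_{x\in\mathcal X}\ \bar Q(x)=E_\omega Q(x,\omega), \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is the set of first-stage decisions and $Q(x,\omega)$ is the cost of decision $x$, including optimal recourse, under outcome $\omega$. Let $\bar Q^*$ be the optimal value and $\mathcal X^*$ the set of optimal solutions.

At iteration $k$, SHAPE holds an approximation $\hat Q^k$ with minimizer $x^k$. Progress toward a point $z$ is measured by the gap $\hat Q^k(z)-\hat Q^k(x^k)$. Three observations make this gap easy to handle.

First, the gap is the smallest nonnegative function on $\mathcal X$ that differs from $\hat Q^k$ by a constant. To bound the next gap, it is therefore enough to exhibit one nonnegative function that differs from $\hat Q^{k+1}$ by a constant. We need not know where $x^{k+1}$ lies.

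Second, the gap equals $\hat Q^0$ plus an affine function of $z$. Its convergence at $n+1$ or fewer well-chosen optimal solutions implies its convergence at all of them. The affine dependence is familiar from the three-point identity of Chen and Teboulle (1993), and affine hulls play a similar role for deterministic Fejér sequences (Bauschke et al. 2015).

Third, the gap is the sum of a curvature term and a slope term. The curvature term is small whenever $x^k$ is near $z$. To control the slope term, Cheung and Powell prove that the accumulated tilt stays bounded. However, the update itself subtracts a fraction of the slope term from the gap. This is the quantity labeled (II) in their proof, which they discard. If we keep it, the supermartingale shows that the slope terms, weighted by the stepsizes, have a finite sum. They must then vanish along a subsequence approaching any point near which the algorithm spends infinite total stepsize, and compactness supplies such a point. Points of this kind are a weaker form of the essential accumulation points of Bolte et al. (2020).

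## 2. THE STOCHASTIC HYBRID APPROXIMATION PROCEDURE

Let $\omega^0,\omega^1,\ldots$ be independent copies of $\omega$, and let $\mathcal H_k$ be the $\sigma$-field generated by $\omega^0,\ldots,\omega^k$. The method of Cheung and Powell, run without a stopping rule, is as follows.

**Algorithm SHAPE**

*Step 1.* Choose a differentiable, strongly convex function $\hat Q^0$, and let $k=0$.

*Step 2.* Compute

$$x^k=\arg\min_{x\in\mathcal X}\hat Q^k(x),\qquad \hat q^k=\nabla\hat Q^k(x^k). \tag{2}$$

*Step 3.* Take a subgradient $g^k\in\partial Q(x^k,\omega^{k+1})$ and, with stepsize $a_k$, put

$$\hat Q^{k+1}(x)=\hat Q^k(x)+a_k(g^k-\hat q^k)^\top x. \tag{3}$$

*Step 4.* Increase $k$ by one and return to Step 2.

As usual, subgradients are selected measurably. Thus $\hat Q^k$ and $x^k$ are $\mathcal H_k$-measurable, and $g^k$ is $\mathcal H_{k+1}$-measurable.

SHAPE lies between two well-known methods. Giving $\hat q^k$ the weight one in (3), instead of $a_k$, produces the auxiliary function method of Culioli and Cohen (1990), a form of mirror descent. Giving it the weight zero produces dual averaging (Nesterov 2009). Juditsky et al. (2020) study a family of methods containing both extremes.

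In that literature the gap is called a Fenchel coupling or a generalized Bregman divergence. Apart from its slope term, our Lemma 1 is the standard one-step estimate (Z. Zhou et al. 2020, Lemma 3.2; Juditsky et al. 2020, Lemma 4.10). For dual averaging, Z. Zhou et al. assume that the gap at $z$ tends to zero whenever the minimizers tend to $z$. They call this property reciprocity. Cheung and Powell obtain it for their iterates from the bound on the tilt. Our argument does not require it.

### An Example

The limit of the algorithm can be random. Suppose that we stock $x\in[0,4]$ units against a demand of one unit, and that the unit shortage cost $\omega$ is $4$ or $6$ with equal probability. Then

$$Q(x,\omega)=\omega\max\{1-x,0\},\qquad \mathcal X^*=[1,4].$$

Take $\hat Q^0(x)=x^2/2$ and $a_k=1/(k+2)$. We find $x^0=0$ and $g^0=-\omega^1$, so that $x^1=\omega^1/2$. At this point $g^1=\hat q^1=0$, and the algorithm never moves again. The limit is $2$ or $3$, each with probability one half.

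This problem satisfies all the assumptions below. The optimal solution in the convergence theorem must therefore be allowed to depend on the sample path.

## 3. CONVERGENCE OF SHAPE

We begin with the assumptions and the theorem, followed by the martingale result that we use. We then prove one inequality for the approximations and deduce the theorem from it.

### The Convergence Theorem

The assumptions are those of Cheung and Powell, with their numbering.

- **(A.1)** The nonempty set $\mathcal X$ is compact and convex.
- **(A.2)** The function $\bar Q$ is finite, continuous, and convex on $\mathcal X$.
- **(A.3)** There is a constant $c_1$ with $\|g^k\|\le c_1$ for all $k$ and all outcomes.
- **(A.4)** There is a constant $b>0$ such that, for all $k$ and all $x,z\in\mathcal X$,
$$\hat Q^k(z)-\hat Q^k(x)-\nabla\hat Q^k(x)^\top(z-x)\ge b\|z-x\|^2.$$
- **(A.5)** Each $a_k$ is $\mathcal H_k$-measurable with $0<a_k<1$. Moreover, $\sum_k E\{a_k^2\}<\infty$, and $\sum_k a_k=\infty$ almost surely.
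- **(A.6)** On $\mathcal X$, the function $\hat Q^0$ is continuous and bounded, and its gradient is bounded.

By (A.1) and (A.2), $\mathcal X^*$ is nonempty. By (A.3) and (A.5),

$$\sum_{k=0}^\infty E\{a_k^2\|g^k\|^2\}<\infty. \tag{4}$$

**THEOREM 1.** *Under (A.1)–(A.6), with probability one the iterates $x^k$ of SHAPE converge to a point of $\mathcal X^*$. This remains true if (A.3) and the condition $\sum_kE\{a_k^2\}<\infty$ are replaced by (4).*

The first sentence is Theorem 1 of Cheung and Powell (2000). The second follows at no cost, because our proof uses those two conditions only through (4).

**THEOREM 2** (Doob; see Durrett 2019, Theorem 4.2.11). *Let $W^k$ be integrable and $\mathcal H_k$-measurable, with $E\{W^{k+1}\mid\mathcal H_k\}\le W^k$. If $W^k\ge -Y$ for all $k$, where $Y\ge0$ is integrable, then $W^k$ has a finite limit almost surely.*

This is no deeper than the case $Y=0$ used by Cheung and Powell. It follows by applying that case to $W^k+E\{Y\mid\mathcal H_k\}$ and to $E\{Y\mid\mathcal H_k\}$.

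### A Property of the Approximations

For $z\in\mathcal X$, define the gap, its slope term, and its curvature term by

$$T^k(z)=\hat Q^k(z)-\hat Q^k(x^k),\qquad N^k(z)=(\hat q^k)^\top(z-x^k),\qquad D^k(z)=T^k(z)-N^k(z).$$

The first-order optimality condition for (2), and (A.4), give respectively

$$N^k(z)\ge0,\qquad D^k(z)\ge b\|z-x^k\|^2. \tag{5}$$

By (3), $\hat Q^k-\hat Q^0$ is linear. A linear function contributes equally to $T^k$ and $N^k$, so

$$D^k(z)=\hat Q^0(z)-\hat Q^0(x^k)-\nabla\hat Q^0(x^k)^\top(z-x^k). \tag{6}$$

**LEMMA 1.** *Let $e_k=a_k^2\|g^k\|^2/(4b)$. For every $z\in\mathcal X$,*

$$T^{k+1}(z)\le T^k(z)-a_kN^k(z)+a_k(g^k)^\top(z-x^k)+e_k. \tag{7}$$

**PROOF.** Call the right-hand side $R(z)$. By (3), $R$ differs from $\hat Q^{k+1}$ by a constant, so $T^{k+1}(z)=R(z)-R(x^{k+1})$. It suffices to show that $R\ge0$ on $\mathcal X$. Since $T^k-a_kN^k=D^k+(1-a_k)N^k$ and $a_k<1$, (5) gives

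$$R(z)\ge b\|z-x^k\|^2+a_k(g^k)^\top(z-x^k)+e_k=b\Big\|z-x^k+\frac{a_k}{2b}\,g^k\Big\|^2\ge0.\qquad\square$$

**PROOF OF THEOREM 1.** For $z\in\mathcal X$, put

$$u^k(z)=\bar Q(x^k)-\bar Q^*+N^k(z)\ge0,\qquad W^k(z)=T^k(z)+\sum_{i<k}\big(a_iu^i(z)-e_i\big).$$

*Step 1. For each fixed $z\in\mathcal X^*$, the sequence $W^k(z)$ converges almost surely.*

The variable $W^k(z)$ is $\mathcal H_k$-measurable. It is at least $-\sum_{i=0}^\infty e_i$, which is integrable by (4). Lemma 1 and $\bar Q(z)=\bar Q^*$ give

$$W^{k+1}(z)-W^k(z)\le a_k\big[(g^k)^\top(z-x^k)+\bar Q(x^k)-\bar Q(z)\big]. \tag{8}$$

The right-hand side is integrable by (A.1), (A.2), and (4). As $W^0(z)$ is a constant, every $W^k(z)$ is integrable. The subgradient inequality reads

$$(g^k)^\top(z-x^k)\le Q(z,\omega^{k+1})-Q(x^k,\omega^{k+1}).$$

Here $\omega^{k+1}$ is independent of $\mathcal H_k$, while $a_k$ and $x^k$ are $\mathcal H_k$-measurable. The right-hand side of (8) therefore has nonpositive conditional expectation given $\mathcal H_k$, and Theorem 2 applies.

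*Step 2. With probability one,*

$$\sum_k a_ku^k(z)<\infty\quad\text{and}\quad T^k(z)\text{ converges,}\qquad\text{for all }z\in\mathcal X^*. \tag{9}$$

Choose finitely many points of $\mathcal X^*\subset\mathbb R^n$ whose affine hull contains $\mathcal X^*$. Almost surely, $W^k$ converges at each of these points, $\sum_ke_k<\infty$, and $\sum_ka_k=\infty$. Fix such a sample path for the rest of the proof.

Because $W^k(z)-\hat Q^0(z)$ is affine in $z$, the sequence $W^k(z)$ converges for every $z\in\mathcal X^*$. Hence $T^k(z)+\sum_{i<k}a_iu^i(z)$ has a finite limit. All its terms are nonnegative, so the series converges, and then so does $T^k(z)$.

*Step 3. The iterates converge to an optimal solution.*

There is a point $x^*\in\mathcal X$ such that

$$\sum_{k:\ \|x^k-x^*\|<\epsilon}a_k=\infty\qquad\text{for every }\epsilon>0. \tag{10}$$

Otherwise, by compactness, finitely many open balls, each with a finite sum, would cover $\mathcal X$. This contradicts $\sum_ka_k=\infty$.

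Let $z\in\mathcal X^*$ and $\epsilon>0$. By (9), the indices with $u^k(z)\ge\epsilon$ have finite total stepsize, so infinitely many of the indices in (10) have $u^k(z)<\epsilon$. Thus, for each $z\in\mathcal X^*$, there is a subsequence along which

$$x^k\to x^*\quad\text{and}\quad u^k(z)\to0. \tag{11}$$

Apply (11) first with any $z\in\mathcal X^*$. Since $0\le\bar Q(x^k)-\bar Q^*\le u^k(z)$ and $\bar Q$ is continuous, $x^*$ is optimal.

We may now apply (11) with $z=x^*$. Along that subsequence $D^k(x^*)\to0$ by (6) and (A.6), and therefore

$$0\le T^k(x^*)\le D^k(x^*)+u^k(x^*)\to0.$$

By (9), the whole sequence $T^k(x^*)$ converges, so its limit is zero. Finally, (5) gives $b\|x^k-x^*\|^2\le T^k(x^*)\to0$. $\square$

## 4. SUMMARY

We have derived the convergence theorem for SHAPE, under its original assumptions, from one inequality and Doob's theorem. Four parts of the original proof are no longer needed:

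- the bound on $\|x^{k+1}-x^k\|$ in its Lemma 1;
- the induction bounding the accumulated tilt in its Lemma 2;
- the division of the change in the gap into four separately estimated terms;
- the second summation, in expectation, that produces a minimizing subsequence.

A proof assembled from the standard tools for mirror descent would combine the one-step estimate, the theorem of Robbins and Siegmund (1971), a verification of reciprocity, and approximation from a dense set. We borrow from Robbins and Siegmund the device of placing past sums inside the supermartingale, but we avoid the last two ingredients. Avoiding the bound on the tilt is also what lets the same proof cover unbounded subgradients satisfying (4).

The argument also settles two points that the original proof passes over. That proof constructs a supermartingale for a fixed optimal solution and later uses it at a subsequential limit. As the example shows, this limit can be random, and our Step 2 justifies the substitution. In addition, the original supermartingale contains future stepsizes, so it need not be $\mathcal H_k$-measurable when the stepsizes are random. Ours contains only past quantities.

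Like the original, the proof is finite dimensional and gives no rate of convergence for the iterates. Step 3 relies on the term $-a_k\hat q^k$ in the update, so it does not carry over to dual averaging as it stands.
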